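# A Flattability Dichotomy for Vector Addition Systems with Zero Tests and Non-Negative Polynomial Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority vector addition systems extend vector addition systems by nested zero tests. Their reachability problem is decidable, they admit semilinear inductive invariants, and their semilinear behaviours are flattable. We ask whether any other choice of counter operations has these properties for a different reason.

Fix a finite set Γ of operations on designated counters, each consisting of zero tests and a polynomial update with coefficients in ℕ, and allow any number of ordinary counters. This covers resets, transfers, copies and multiplications. We prove that either every such system is simulated exactly by a priority system, or these systems are Turing-powerful and all three properties fail. A decidable condition on the monoid generated by Γ separates the two cases. For example, one doubling counter makes reachability undecidable, and for every n ≥ 2 there is a set of n operations which is undecidable although all its proper subsets are decidable.

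## 1 Introduction

A vector addition system with states (VASS) is a finite automaton which increments and decrements non-negative counters. Its reachability problem is Ackermann-complete [6, 16, 17]. Two theorems of Leroux describe the reachability relation from opposite sides: unreachable configurations are separated by semilinear inductive invariants [14], and semilinear reachability relations are *flattable*, i.e. captured by runs without nested loops [15].

In a Priority VASS (PVASS) the counters are ordered, and an edge may test any initial segment of them for zero. Reachability remains decidable [4, 22] and Ackermann-complete [12]. Guttenberg [11] extended Leroux's flattability theorem to this model and gave a new proof that semilinear invariants exist. He called the result a limit of flattability, since two counters with one zero test and one reset are semilinear but not flattable [9, 18].

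That example only rules out one way of going further. There are many operations on entire counters, and they can be combined in many patterns. Hence we ask: *which sets of operations can be added to VASS without losing these theorems, and does any of them lead beyond Priority VASS?*

Several patterns have been studied. Reachability is undecidable with two reset, transfer or doubling arcs [8], see also [2]. Akshay et al. [1] reduce hierarchical resets and a restricted form of hierarchical transfers to Priority VASS, and prove undecidability for general hierarchical transfers. The closest result is the dichotomy of Blondin and Raskin [3]: for a class of integer matrices closed under products, adding counters and renaming counters, reachability is decidable only if all its matrices are permutations. Closure under renaming makes every operation available on every counter, so their setting cannot express one reset, let alone a hierarchy.

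We answer the question for every finite set Γ of operations built from zero tests and polynomial updates with coefficients in ℕ. The operations act on k designated counters, and a system may have any number of further, ordinary counters. Our main result, Theorem 7, says that the following are equivalent:

1. Γ satisfies a decidable algebraic condition, which we call *tameness*.
2. Priority VASS simulate all systems over Γ.
3. Reachability is decidable.
4. Semilinear inductive invariants exist.
5. All semilinear subrelations of reachability relations are flattable.

Unlike [3], we make no closure assumption, but we do not allow negative coefficients.

**The criterion.** Consider the two updates

$$f\colon (x,y,z)\mapsto(0,\;x+y,\;y),\qquad f'\colon (x,y,z)\mapsto(0,\;x+y,\;x).$$

Both have rank 2, and their squares are idempotent of rank 1. Nevertheless reachability is decidable with $f$ and undecidable with $f'$. To see the difference, follow a single token on $x$:

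$$(1,0,0)\xrightarrow{f}(0,1,0)\xrightarrow{f}(0,1,1),\qquad (1,0,0)\xrightarrow{f'}(0,1,1)\xrightarrow{f'}(0,1,0).$$

The vector produced by $f$ loses nothing by waiting, so a simulation may forget how old it is. The vector produced by $f'$ has a part which expires, and this can be used to force the system to act in time. Tameness says that the operations are linear, generate a finite monoid, and that every cyclic sequence of them has a *safe cut*: an operation none of whose results loses anything by waiting long enough.

**From safe cuts to regular expressions.** Priority VASS correspond to regular expressions whose stars are applied to monotone relations [11]. We use Simon's factorization forests [24] to split runs into boundedly nested repetitions, and we cut the repeated blocks at safe cuts. The resulting relations need not be monotone. We show that making them monotone introduces only an error which later operations erase.

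**Two sources of undecidability.** If the operations cause growth, we compare one exact computation with two weak ones, and thereby verify all zero tests of a counter machine. To our knowledge this is new even for one doubling counter. If instead some cycle has no safe cut, we construct a ring of tokens, each of which must be passed on before the next operation.

**Structure of the paper.** Section 2 fixes notation and recalls known results. Section 3 defines the model and states the dichotomy. Section 4 constructs the simulation, Sections 5 and 6 treat the two undecidable cases, and Section 7 combines these results.

## 2 Preliminaries

Vectors are rows, written in boldface and ordered componentwise. The $j$-th unit vector is $\mathbf e_j$. Maps are written on the right, so $\mathbf x\cdot fg$ means that $f$ is applied first. The domain and image of a partial map $f$ are $\operatorname{dom}f$ and $\operatorname{im}f$. For an element $h$ of a finite monoid, $h^\omega$ is its unique idempotent power. A set is *semilinear* if it is definable in Presburger arithmetic.

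We use two results on monoids.

**Theorem 1** ([19, 20]). *A finitely generated semigroup of rational matrices is finite if and only if each of its elements has finitely many distinct powers. Finiteness is decidable.*

**Theorem 2** ([24]). *Let $\mu\colon\Sigma^*\to M$ be a morphism to a finite monoid. Every non-empty word has a factorization tree of height at most $9|M|$. Its leaves are letters, and every inner node either has two children, or has children which $\mu$ all maps to the same idempotent.*

All our systems are finite multigraphs $(Q,E)$ with configurations $q(\mathbf x)\in Q\times\mathbb N^d$. In a PVASS, an edge either adds a vector of $\mathbb Z^d$, or tests the first $g$ counters for zero, where $g$ depends on the edge.

A relation $\mathbf S\subseteq{\to^*}$ is *flattable* if there are $w_1,\dots,w_r\in E^*$ such that every pair in $\mathbf S$ is connected by a run with edge sequence in $w_1^*\cdots w_r^*$. A system *admits semilinear inductive invariants* if, whenever $\mathbf c\not\to^*\mathbf c'$, some semilinear set closed under $\to$ contains $\mathbf c$ but not $\mathbf c'$.

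The next theorem mentions Leroux's *almost semilinear* relations. We only need that they include the semilinear relations, and are closed under finite unions, reordering coordinates, and adding or deleting constant coordinates. Control states are encoded by an extra coordinate.

**Theorem 3.**

1. ([11, Theorem 31 and Section 5.4]) *Let $\mathbf R$ be the reachability relation of a PVASS and let $\mathbf S$ be semilinear. Then $\mathbf R\cap\mathbf S$ is almost semilinear. If $\mathbf S\subseteq\mathbf R$, then $\mathbf S$ is flattable.*
2. ([14], as stated in [11, Theorem 25]) *A reflexive and transitive relation whose intersection with every semilinear relation is almost semilinear admits semilinear inductive invariants.*

## 3 Vector Addition Systems with Special Operations

Fix $k\in\mathbb N$. An *operation* $f$ consists of a set $Z\subseteq\{1,\dots,k\}$ and polynomials $P_1,\dots,P_k$ in the variables $x_j$, $j\notin Z$, with coefficients in $\mathbb N$ and without constant terms. It denotes the partial map

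$$\mathbf x\cdot f=(P_1(\mathbf x),\dots,P_k(\mathbf x)),\qquad \operatorname{dom}f=\{\mathbf x\in\mathbb N^k\mid \mathbf x(j)=0\text{ for all }j\in Z\}.$$

Constant terms would make no difference, since the next edge can add or subtract them. The operation is *linear* if all $P_i$ have degree at most one.

**Definition 4.** Let $\Gamma$ be a finite set of operations. A *$\Gamma$-VASS* is a system of any dimension $d\ge k$ in which every edge either adds a vector of $\mathbb Z^d$, or applies some $f\in\Gamma$ to the first $k$ counters. These counters are *special*, the others are *ordinary*.

To transfer flattability, our simulations have to remember edge sequences. Hence we use a labelled variant of the PVASS sections of [11].

**Definition 5.** A set $\mathbf R\subseteq\mathbb N^m\times\Sigma^*\times\mathbb N^{m'}$ is a *labelled section* if there is a PVASS with edges labelled by words over $\Sigma$, states $s,t$, a list of $m$ input counters and a list of $m'$ output counters such that the following holds. We have $(\mathbf x,w,\mathbf y)\in\mathbf R$ if and only if some run labelled $w$ starts in $s$ with $\mathbf x$ on the input counters and $0$ elsewhere, and ends in $t$ with $\mathbf y$ on the output counters and $0$ elsewhere. The two lists may overlap.

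A system with edge set $E$ is *simulated by PVASS* if for all states $p,q$ the set of triples $(\mathbf x,w,\mathbf y)$ with $w\in E^*$ and $p(\mathbf x)\to_w q(\mathbf y)$ is a labelled section.

Suppose that all operations of $\Gamma$ are linear, and let $M$ be the monoid of partial maps they generate. Every $h\in M$ is additive. Since coefficients are non-negative, $\operatorname{dom}h$ consists of all vectors of $\mathbb N^k$ which vanish on a certain set of coordinates.

**Definition 6.** Let $M$ be finite. A vector $\mathbf a\in\mathbb N^k$ is *safe for* $h\in M$ if $\mathbf a\cdot h^\omega$ is defined and $\mathbf a\cdot h^\omega\ge\mathbf a$. A position $i$ of a word $f_1\cdots f_n$ over $M$ is a *safe cut* if every vector of $\operatorname{im}f_i$ is safe for the rotation $f_{i+1}\cdots f_nf_1\cdots f_i$.

A finite set $\Gamma$ of operations is *tame* if its operations are linear, $M$ is finite, and every word in $\Gamma^+$ has a safe cut.

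We call $\Gamma$ *Turing-powerful* if every recursively enumerable language is the set of labels of the runs from $p(\mathbf 0)$ to $q(\mathbf 0)$, for some edge-labelled $\Gamma$-VASS and states $p,q$. We can now state the main theorem.

**Theorem 7.** *For a finite set $\Gamma$ of operations, the following are equivalent.*

1. *$\Gamma$ is tame.*
2. *Every $\Gamma$-VASS is effectively simulated by PVASS.*
3. *Reachability for $\Gamma$-VASS is decidable.*
4. *Every $\Gamma$-VASS admits semilinear inductive invariants.*
5. *In every $\Gamma$-VASS, every semilinear subrelation of $\to^*$ is flattable.*

*If these hold, then reachability for $\Gamma$-VASS is Ackermann-complete. Otherwise $\Gamma$ is Turing-powerful. It is decidable which case applies.*

**Example 8.** Suppose every operation clears a set of counters, by tests or resets, and leaves the others unchanged. If these sets form a chain, then in every word an operation with the largest set is a safe cut. Two operations with incomparable sets form a word without a safe cut. Hence tameness is the priority condition in this case.

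The transfers $x\to y$ and $y\to x$ clear incomparable sets. They are nevertheless tame, since every product ending with one of them fixes the image of that transfer pointwise.

**Example 9.** A single operation $f$ is tame if and only if it is linear, has finitely many powers, and all of $\operatorname{im}f$ is safe for $f$. This separates the two updates in the introduction. Each of $x:=2x$, $y:=y+x$ and $x:=x^2$ is Turing-powerful on its own.

**Example 10.** Let $n\ge2$, and take counters $z,x_1,\dots,x_n$ with indices modulo $n$. Let $f_i$ simultaneously perform $z:=0$, $x_{i+1}:=x_i$, and $x_j:=x_i+z$ for all $j\ne i+1$.

Let $\mathbf m$ have one token on every $x_j$, and let $\mathbf m_i$ be $\mathbf m$ without the token on $x_{i+1}$. Then $\operatorname{im}f_i=\mathbb N\mathbf m+\mathbb N\mathbf m_i$. Every $f_j$ fixes $\mathbf m$. It maps $\mathbf m_i$ to $\mathbf 0$ if $j=i+1$, and to $\mathbf m$ otherwise. Hence $M$ is finite, and an occurrence of $f_i$ is a safe cut exactly if it is not cyclically followed by $f_{i+1}$. Therefore $\{f_1,\dots,f_n\}$ is not tame, but all its proper subsets are.

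## 4 Tame Systems are Priority VASS

In this section we prove the following.

**Theorem 11.** *If $\Gamma$ is tame, then every $\Gamma$-VASS is effectively simulated by PVASS.*

### 4.1 Closure Properties of Labelled Sections

Labelled relations are composed from left to right, concatenating their labels. If input and output dimension agree, the *monotone closure* of $\mathbf R$ is

$$\mathbf R^\uparrow=\{(\mathbf x+\mathbf z,w,\mathbf y+\mathbf z)\mid(\mathbf x,w,\mathbf y)\in\mathbf R,\ \mathbf z\in\mathbb N^m\}.$$

The next lemma is a labelled version of the translation from regular expressions to PVASS in [11, Theorem 7].

**Lemma 12.** *Labelled sections are effectively closed under union, composition, and restricting the labels to a regular language. Moreover, consider a finite graph whose edges carry labelled sections $\mathbf R_i\subseteq\mathbb N^m\times\Sigma^*\times\mathbb N^m$. The union of $\mathbf R_{i_1}^\uparrow\circ\dots\circ\mathbf R_{i_l}^\uparrow$ over all paths $i_1\cdots i_l$ between two given vertices is effectively a labelled section.*

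*Proof.* For regular restrictions take a product with a finite automaton.

For the other claims, pad the given PVASS to a common dimension $D$ and let them share the first $D$ counters. Further counters are grouped into banks. A *call* of a section moves an arbitrary vector from a bank to the input counters, runs the PVASS, moves an arbitrary vector from the output counters to a bank, and tests the first $D$ counters for zero. Because of this test, a call which withdraws $\mathbf x$, reads $w$ and deposits $\mathbf y$ is possible exactly if $\mathbf x$ is available and $(\mathbf x,w,\mathbf y)$ belongs to the section.

A call from a bank to itself realizes the monotone closure, which proves the claim on graphs. For a union use an input and an output bank, and for a composition also an intermediate bank. Definition 5 requires all banks except the output bank to end empty, so these calls withdraw everything. ∎

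Every relation $\mathbb N(\mathbf u_1,\mathbf v_1)+\dots+\mathbb N(\mathbf u_r,\mathbf v_r)$ with a fixed label is a labelled section: repeatedly replace $\mathbf u_i$ in an input bank by $\mathbf v_i$ in an output bank. This applies to linear operations and to their converses.

### 4.2 Iterating an Idempotent

Fix a tame $\Gamma$ and a $\Gamma$-VASS of dimension $d$ with edge set $E$. We extend the operations by the identity on ordinary counters, which does not affect safe cuts. For now we ignore control states, and for $L\subseteq E^*$ we write

$$[L]=\{(\mathbf x,w,\mathbf y)\mid w\in L,\ \mathbf x\to_w\mathbf y\}.$$

Let $\mu\colon E^*\to M$ send an edge to its operation, or to the identity if it adds a vector. By induction on $w$,

$$\mathbf x\to_w\mathbf y\ \text{ and }\ \mathbf v\in\operatorname{dom}\mu(w)\quad\Longrightarrow\quad\mathbf x+\mathbf v\to_w\mathbf y+\mathbf v\cdot\mu(w).\tag{1}$$

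**Lemma 13.** *Let $K\subseteq E^*$ be non-empty, regular and closed under factors, and let $[K]$ be a labelled section. Let $e\in M$ be idempotent and $L=K\cap\mu^{-1}(e)$. Then $[L^*]$ is effectively a labelled section.*

*Proof.* **Types.** A *type* is a triple $\tau=(f_\tau,\alpha_\tau,\beta_\tau)\in(\Gamma\cup\{\mathrm{id}\})\times M\times M$ such that $\alpha_\tau\beta_\tau=e$ and

$$\mathbf a\cdot\beta_\tau e\alpha_\tau\text{ is defined and }\ge\mathbf a\quad\text{for all }\mathbf a\in\operatorname{im}f_\tau.\tag{2}$$

Let $S_\tau=K\cap\mu^{-1}(\beta_\tau)$. Let $P_\tau$ consist of the words in $K\cap\mu^{-1}(\alpha_\tau)$ whose last edge applies $f_\tau$, where this last condition is dropped if $f_\tau=\mathrm{id}$. A run along a word of $P_\tau$ ends in $\operatorname{im}f_\tau$.

Every $w\in L$ belongs to some $P_\tau S_\tau$. If $w$ applies no operation, use the type $(\mathrm{id},\mathrm{id},\mathrm{id})$. Otherwise split $w$ after a safe cut of its sequence of operations, and let $\alpha,\beta$ be the images of the two parts under $\mu$. The rotation is $\beta\alpha$, and $(\beta\alpha)^\omega=\beta e\alpha$. Hence (2) holds.

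For types $\sigma,\tau$ let $g_{\sigma\tau}=\beta_\sigma e\alpha_\tau$. This is the value of $\mu$ on $S_\sigma LP_\tau$, and $g_{\upsilon\sigma}g_{\sigma\tau}=g_{\upsilon\tau}$. Moreover $g_{\sigma\tau}$ is defined on $\operatorname{im}f_\sigma$. Indeed, $\beta_\sigma e$ is defined there by (2), and $\operatorname{im}e\subseteq\operatorname{dom}e\subseteq\operatorname{dom}\alpha_\tau$.

**Construction.** We use one bank of $d$ counters for every type. Bank $\tau$ holds a vector $\mathbf z\in\operatorname{dom}f_\tau$, and its *value* is $\mathbf z\cdot f_\tau$. The relation $\mathbf{In}_\tau$ relates $\mathbf x\in\mathbb N^d$ to those contents of the banks where bank $\tau$ has value $\mathbf x$ and all other banks are empty. Its converse is $\mathbf{Out}_\tau$. With empty labels, both are labelled sections.

Consider the complete graph on types, loops included, in which the edge $(\sigma,\tau)$ carries

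$$\mathbf{Out}_\sigma\circ[S_\sigma]\circ[L]\circ[P_\tau]\circ\mathbf{In}_\tau.$$

Let $\mathbf G_{\sigma\tau}$ be the labelled section which Lemma 12 provides for the paths from $\sigma$ to $\tau$. Define

$$\mathbf R=\bigcup_{\sigma,\tau}\ [P_\sigma]\circ\mathbf{In}_\sigma\circ\mathbf G_{\sigma\tau}\circ\mathbf{Out}_\tau\circ[S_\tau]\circ[L].$$

Then $[L^{2n}]\subseteq\mathbf R$ for all $n\ge1$: split the first, third, fifth, … block, and always withdraw the entire bank.

**Correctness.** We have to show $\mathbf R\subseteq[E^*]$. The difficulty is that the monotone closure allows vectors to stay in the banks, where the operations do not affect them.

Follow a path of the graph. We claim that the word read so far can really be executed, and that at a vertex $\sigma$, with bank values $\mathbf b_\upsilon$, the real counters are

$$\mathbf b_\sigma+\sum_{\upsilon\ne\sigma}\mathbf b_\upsilon\cdot g_{\upsilon\sigma}+\mathbf u\qquad\text{for some }\mathbf u\in\mathbb N^d\text{ with }\mathbf u\cdot\beta_\sigma e=\mathbf 0.\tag{3}$$

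Initially this holds with $\mathbf u=\mathbf 0$. Suppose the edge $(\sigma,\tau)$ withdraws the value $\mathbf x$ from bank $\sigma$, performs $\mathbf x\to_w\mathbf y$, and deposits the value $\mathbf y$ in bank $\tau$. Let $\mathbf b'_\upsilon\in\operatorname{im}f_\upsilon$ be the values between withdrawal and deposit. Since $\mu(w)=g_{\sigma\tau}$, by (1) the word $w$ leads from (3) to

$$\mathbf y+\sum_\upsilon\mathbf b'_\upsilon\cdot g_{\upsilon\tau}=(\mathbf y+\mathbf b'_\tau)+\sum_{\upsilon\ne\tau}\mathbf b'_\upsilon\cdot g_{\upsilon\tau}+\mathbf u',\qquad\text{where }\mathbf u'=\mathbf b'_\tau\cdot g_{\tau\tau}-\mathbf b'_\tau.$$

We have $\mathbf u'\ge\mathbf 0$ by (2), and $\mathbf u'\cdot\beta_\tau e=\mathbf 0$ because $g_{\tau\tau}\beta_\tau e=\beta_\tau e$. This proves the claim.

At the end of the path only bank $\tau$ may be non-empty, so the real counters are $\mathbf b_\tau+\mathbf u$. The remaining word lies in $S_\tau L$ and is mapped by $\mu$ to $\beta_\tau e$, which sends $\mathbf u$ to $\mathbf 0$. By (1), the real run ends exactly where the simulated one does.

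Finally, $[L^*]$ is the restriction of $[K]\cup(\mathbf R\circ[K])$ to labels in $L^*$. ∎

### 4.3 Proving Theorem 11

Define $K_0=E\cup\{\varepsilon\}$ and

$$K_{i+1}=\bigcup_{e\in M\text{ idempotent}}K_i\,(K_i\cap\mu^{-1}(e))^*\,K_i.$$

These languages are regular and closed under factors. The relation $[K_0]$ is a labelled section, hence so is every $[K_i]$ by Lemmas 12 and 13. Since $K_i$ contains all words with a factorization tree of height at most $i$, Theorem 2 gives $K_{9|M|}=E^*$. It remains to restrict $[E^*]$ to the regular language of paths from $p$ to $q$. For fixed $\Gamma$ the construction has a constant number of rounds and takes elementary time. ∎

## 5 Undecidability from Growth

Every recursively enumerable language is the set of outputs of a non-deterministic two-counter machine which starts and halts with both counters zero [21]. We simulate such machines to prove the following.

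**Theorem 14.** *If $\Gamma$ contains a non-linear operation, or its operations are linear and $M$ is infinite, then $\Gamma$ is Turing-powerful.*

### 5.1 Verifying Zero Tests by One Exact Value

A weak computation attains its maximal result only if no step loses anything. This principle is central to the lower bounds for VASS reachability, see e.g. [5]. We need it for a general matrix.

An *amplifier* is a triple $(A,\mathbf a,u)$ of a matrix $A\in\mathbb N^{m\times m}$, a vector $\mathbf a\in\mathbb N^m$ and a linear map $u\colon\mathbb Q^m\to\mathbb Q$, such that $\delta(\mathbf v):=u(\mathbf vA)-u(\mathbf v)$ is non-negative on $\mathbb N^m$ and $\delta(\mathbf aA^j)>0$ for all $j\in\mathbb N$.

Given an amplifier, we represent a counter $c$ of the machine by an ordinary counter $c$ and two banks $\mathbf y,\mathbf y'$ of $m$ ordinary counters. Initially $\mathbf y=\mathbf s$ for some vector $\mathbf s$, and the others are zero.

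- An increment of $c$ also subtracts $\mathbf a$ from $\mathbf y$, and a decrement adds it.
- A zero test is replaced by a *sweep*. First, any number of times, replace some $\mathbf e_i$ in $\mathbf y$ by $\mathbf e_iA$ in $\mathbf y'$. Then move any vector from $\mathbf y'$ to $\mathbf y$.

The *total* is $\mathbf t=c\,\mathbf a+\mathbf y+\mathbf y'$. Only sweeps change it.

**Lemma 15.** *If $u(\mathbf t)=u(\mathbf sA^n)$ holds after $n$ sweeps, then $c$ was zero in every sweep. Conversely, a sweep with $c=0$ and $\mathbf y'=\mathbf 0$ can replace $\mathbf y$ by $\mathbf yA$ and leave $\mathbf y'=\mathbf 0$.*

*Proof.* A sweep changes $\mathbf t$ to $\mathbf t'=\mathbf t-\mathbf v+\mathbf vA$ for some $\mathbf v\le\mathbf y$. Since $\mathbf t-\mathbf v\ge c\,\mathbf a$, for every $j$ we get

$$u(\mathbf t'A^j)=u(\mathbf tA^{j+1})-\delta((\mathbf t-\mathbf v)A^j)\le u(\mathbf tA^{j+1})-c\,\delta(\mathbf aA^j).$$

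Apply this to every sweep, with $j$ the number of later sweeps. The final total satisfies $u(\mathbf t)\le u(\mathbf sA^n)$, with strict inequality if $c>0$ in some sweep. For the converse, run both loops to completion. ∎

We represent both counters of the machine in this way, using the same $\mathbf s$. We allow extra sweeps before the machine starts and after it halts. We also count the sweeps of both counters, and check by a final loop of simultaneous decrements that the two numbers have the same value $n$. It remains to find an amplifier for which the special counters can supply $u(\mathbf sA^n)$.

### 5.2 Proving Theorem 14

**Lemma 16.** *Let all operations of $\Gamma$ be linear. It is decidable whether $M$ is finite. If it is infinite, then some $h\in M$ has infinitely many powers.*

*Proof.* For $h\in M$ and $D\subseteq\{1,\dots,k\}$, let $hD$ be the set of $j$ such that $\mathbf e_j\cdot h$ is defined and supported in $D$. Then $(gh)D=g(hD)$.

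Define a matrix $\widehat h$ of $k\times k$ blocks indexed by pairs of subsets. In block $(hD,D)$, row $j$ is $\mathbf e_j\cdot h$ if $j\in hD$ and zero otherwise. All other blocks are zero. Then $\widehat{gh}=\widehat g\,\widehat h$, and the blocks for $D=\{1,\dots,k\}$ determine the values of $h$ on its domain. Since there are at most $2^k$ domains, $h\mapsto\widehat h$ has finite fibres. Now apply Theorem 1. ∎

*Proof of Theorem 14.* **Case 1: the operations are linear and $M$ is infinite.** Choose $h$ by Lemma 16. The domains of its powers eventually stabilize. The stable domain is a copy of $\mathbb N^m$ which $h$ maps into itself, by a matrix $A$ with infinitely many powers.

Let $\mathbf a$ be the sum of the rows of $A^m$, and let $S$ be its support. All matrices $A^{m+j}$ have the same row space. Hence every $\mathbf aA^j$ has support exactly $S$, and every fixed vector of $A$ is supported in $S$.

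No fixed vector $\mathbf v$ is positive on all of $S$. Otherwise a multiple of $\mathbf v$ would bound the rows of $A^m$, hence those of all higher powers, and there would be finitely many powers. Stiemke's lemma [23, Section 7.8] states that a subspace of $\mathbb Q^S$ without a strictly positive vector is orthogonal to a non-zero non-negative vector. We obtain a non-zero functional $\delta$ with non-negative coefficients, supported in $S$, which vanishes on the kernel of $\mathbf v\mapsto\mathbf vA-\mathbf v$. Therefore $\delta(\mathbf v)=u(\mathbf vA-\mathbf v)$ for some linear $u$, and $(A,\mathbf a,u)$ is an amplifier.

The $\Gamma$-VASS guesses $B$ and puts $\mathbf s=B\mathbf a$ into both banks $\mathbf y$ and into the special counters. With each sweep of the first counter it applies $h$ to the special counters, which therefore end with $\mathbf sA^n$. Finally it decrements both banks $\mathbf y$ and the special counters simultaneously. If all counters reach zero, then by Lemma 15 all zero tests were correct. Conversely, every halting run of the machine can be simulated for large $B$, because $\mathbf sA^j$ is at least $B$ on the support of $\mathbf a$.

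**Case 2: some $f\in\Gamma$ is non-linear.** Let $\mathbf o$ be $1$ on the counters not tested by $f$, and $0$ on the tested ones. The sum of the entries of $(n\mathbf o)\cdot f$ is a polynomial in $n$ of degree $D\ge2$ with coefficients in $\mathbb N$. It can be written as $\sum_{i=1}^D\gamma_i\binom ni$ with $\gamma_i\in\mathbb N$ and $\gamma_2>0$.

Use coordinates $0,\dots,D$, and define $\mathbf e_iA=\mathbf e_i+\mathbf e_{i+1}$ for $i<D$ and $\mathbf e_DA=\mathbf e_D$. Let $\mathbf a=\mathbf e_1$, $\mathbf s=\mathbf e_0$ and $u(\mathbf v)=\sum_{i\ge1}\gamma_i\mathbf v(i)$. Then $\delta(\mathbf v)=\sum_{i<D}\gamma_{i+1}\mathbf v(i)$, so this is an amplifier. Furthermore $u(\mathbf sA^n)=\sum_i\gamma_i\binom ni$.

With each sweep of the first counter the $\Gamma$-VASS adds $\mathbf o$ to the special counters. At the end it applies $f$ once. It empties each bank $\mathbf y$ into a counter holding $u(\mathbf y)$, and checks by simultaneous decrements that both results equal the sum of the special counters. By Lemma 15 all zero tests were then correct. Conversely, $\mathbf sA^j\ge j\mathbf a$, so every halting run can be simulated after enough initial sweeps. ∎

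## 6 Undecidability from Unsafe Cuts

**Theorem 17.** *Let all operations of $\Gamma$ be linear and let $M$ be finite. If some word in $\Gamma^+$ has no safe cut, then $\Gamma$ is Turing-powerful.*

We will execute such a word cyclically. After each operation, the special counters should hold some number of copies of an unsafe vector. The system removes these *tokens* and inserts tokens for the next operation. As in the constructions for reset nets [2, 8], ordinary counters record the tokens left behind. The new difficulty is that tokens left behind at different times are mixed by the operations, so their effects might cancel. We choose the tokens such that they cannot.

### 6.1 A Normal Form

**Lemma 18.** *Under the assumptions of Theorem 17, there is a sequence $(f_t)_{t\in\mathbb Z}$ in $M$ with a period $n\ge2$ such that, for all $t$:*

1. *$h_t:=f_{t+1}\cdots f_{t+n}$ is idempotent.*
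2. *Some vector of $\operatorname{im}f_t$ is not safe for $h_t$.*
3. *Every vector of $\operatorname{im}(f_{t-1}f_t)$ is safe for $h_t$.*

*Proof.* Choose a shortest non-empty word over $M$ without a safe cut. If its length is at least two, replace two cyclically adjacent letters by their product. The shorter word has a safe cut. This can only be the position of the product, since nothing has changed at the other positions. This gives property 3.

If the word is a single letter $f$, replace it by $f^i$, where $i$ is maximal such that $\operatorname{im}f^i$ contains a vector which is not safe for $f$. The maximum exists because these images decrease and all of $\operatorname{im}f^\omega$ is safe. Again property 3 holds.

Finally repeat the word at least twice, and so often that all its rotations are idempotent. This does not change which vectors are safe. ∎

Fix this sequence, and observe that $h_tf_{t+1}=f_{t+1}h_{t+1}$. We extend all maps linearly to the integer vectors spanned by their domains. At time $t$, we call a coordinate $j$

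- *viable* if $\mathbf e_j\cdot h_t$ is defined,
- *mortal* if $\mathbf e_j\cdot h_t=\mathbf 0$,
- *settled* if it is mortal, or positive in some vector of $\operatorname{im}h_t$.

A vector has one of these properties if all coordinates in its support do. Settled vectors are viable. "Safe at time $t$" means safe for $h_t$.

**Lemma 19.**

1. *A vector $\mathbf a\in\mathbb N^k$ is viable at time $t$ if and only if $\mathbf a\cdot f_{t+1}$ is defined and viable at time $t+1$. The same holds for mortal.*
2. *If $\mathbf a$ is safe at time $t$, then it is settled, and $\mathbf a\cdot f_{t+1}$ is safe at time $t+1$.*
3. *If $\mathbf v\in\mathbb Z^k$ is settled at time $t$, then $\mathbf v\cdot h_t-\mathbf v$ is mortal.*

*Proof.* The first two claims follow from $h_tf_{t+1}=f_{t+1}h_{t+1}$, idempotence and monotonicity.

The third is part of the structure theory of non-negative idempotent matrices [10], and we include the argument. Let $H$ be the matrix of $h_t$ on the viable coordinates. Since $H=H^2$, the graph of its positive entries is transitive and $H_{ii}\le1$. If $i\ne l$ both have self-loops, then $H_{il}\ge(H_{ii}+H_{ll})H_{il}$, so $H_{il}=0$.

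Let $j$ be settled but not mortal. It has an incoming and an outgoing edge. Since $H$ equals all its powers, $j$ has arbitrarily long incoming and outgoing paths. Hence there are $i,l$ with self-loops and $H_{ij},H_{jl}>0$. Then $H_{il}>0$, so $i=l$, and therefore $H_{jj}=1$. Every other successor of $j$ is settled and has no self-loop, so by what we just proved it is mortal. Thus $\mathbf e_jH-\mathbf e_j$ is mortal. For mortal $j$ this is trivial. ∎

### 6.2 Choosing the Tokens

We choose unit vectors $\mathbf p_t\in\operatorname{dom}f_t$, depending only on $t$ modulo $n$, and let $\mathbf a_t=\mathbf p_t\cdot f_t$. There are three kinds of times.

- **Kind 1:** $\operatorname{im}f_t$ contains a non-viable vector. We choose $\mathbf a_t$ non-viable.
- **Kind 2:** $t$ is not of kind 1, and $\operatorname{im}f_t$ contains a non-zero mortal vector. We choose $\mathbf a_t$ non-zero and mortal.
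- **Kind 3:** neither applies. We choose any unsafe $\mathbf a_t$, and let $\mathbf d_t=\mathbf a_t\cdot h_t-\mathbf a_t$.

These choices exist because $\operatorname{im}f_t$ is generated by images of unit vectors, and sums of safe vectors are safe. In all cases $\mathbf a_t\ne\mathbf 0$.

If $t$ is of kind 3, then by Lemma 19(1) the map $f_t$ sends every coordinate which is mortal at time $t-1$ to zero. Together with Lemma 19(3) this gives

$$\mathbf v\cdot f_th_t=\mathbf v\cdot h_{t-1}f_t=\mathbf v\cdot f_t\qquad\text{for all }\mathbf v\text{ settled at time }t-1.\tag{4}$$

Newly inserted tokens $\mathbf p_{t+1}$ can hide a deficit in their own coordinate. The next lemma provides a deficit which they do not hide.

**Lemma 20.** *The choices can be made such that, whenever $t$ is of kind 3 and $\mathbf a_t$ is settled, $\mathbf d_t$ has a negative entry outside the support of $\mathbf p_{t+1}$.*

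*Proof.* Make the choices for kinds 1 and 3 first. Let $t$ be as in the statement. Since $\mathbf a_t$ is viable and unsafe, $\mathbf d_t(j)<0$ for some $j$. By Lemma 19(3), $\mathbf d_t$ is mortal. If $t+1$ is of kind 1 or 3, then $\mathbf p_{t+1}$ is not mortal, so $\mathbf p_{t+1}\ne\mathbf e_j$.

If $t+1$ is of kind 2, then any mortal coordinate not sent to zero by $f_{t+1}$ can serve for $\mathbf p_{t+1}$. If $j$ were the only one, then $\mathbf d_t\cdot f_{t+1}=\mathbf d_t(j)\,(\mathbf e_j\cdot f_{t+1})$ would have a negative entry. But $\mathbf d_t\cdot f_{t+1}\ge\mathbf 0$, since $\mathbf a_t\cdot f_{t+1}$ is safe by Lemma 18(3). ∎

### 6.3 No Token Can Be Left Behind

In the next lemma, $c_t$ should be read as the number of tokens arriving at time $t$ minus the number removed, and $\mathbf r_t$ as the resulting residue in the special counters.

**Lemma 21.** *Let $c_t\in\mathbb Z$ and $\mathbf r_t\in\mathbb Z^k$ be zero for $t\le0$ and for all large $t$. Assume that:*

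- **(R1)** *$\mathbf r_{t-1}\cdot f_t$ is defined and $\mathbf r_t=\mathbf r_{t-1}\cdot f_t+c_t\mathbf a_t$, for all $t$.*
- **(R2)** *$\mathbf r_t$ is non-negative outside the support of $\mathbf p_{t+1}$, for all $t$.*
- **(R3)** *$y_t:=c_t+c_{t-n}+c_{t-2n}+\cdots$ is non-negative for all $t$, and zero for all large $t$.*

*Then $c_t=0$ for all $t$.*

*Proof.* Call $t$ *active* if $c_t\ne0$. By (R3), if $c_t\ge0$ on an entire residue class modulo $n$, then no time in this class is active.

**Step 1: no time of kind 1 is active.** Let $t$ be the first such time. By Lemma 19(1), $\mathbf r_{t-1}\cdot f_t$ is viable, so $f_{t+1}$ is defined on it. By (R1), $f_{t+1}$ is defined on $\mathbf r_t$, and hence on $\mathbf a_t$. Then $\mathbf a_t\cdot f_{t+1}$ is safe by Lemma 18(3), so $\mathbf a_t$ is viable, a contradiction.

Consequently

$$\mathbf r_t=\sum_{s\le t\text{ active}}c_s\,\mathbf a_s\cdot f_{s+1}\cdots f_t.\tag{5}$$

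For active $s<t$ the vector $\mathbf a_s\cdot f_{s+1}\cdots f_t$ is safe, by Lemmas 18(3) and 19(2). Hence $\mathbf r_t-c_t\mathbf a_t$ is always settled.

**Step 2: if $t$ is active, then $\mathbf a_t$ has no unsettled coordinate outside the support of $\mathbf p_{t+1}$.** At such a coordinate $j$ we would have $c_t\mathbf a_t(j)=\mathbf r_t(j)\ge0$ by (R2). This applies to the entire residue class of $t$, so $t$ would not be active.

**Step 3: no time of kind 3 is active.** Let $t_0$ be the last such time. Every $s>t_0-n$ of kind 3 satisfies $y_s=0$, and therefore $c_s=-y_{s-n}\le0$.

By idempotence, the vector $\mathbf a_s\cdot f_{s+1}\cdots f_th_t$ is the same for all active $s\le t$ in one residue class, and it is zero for kind 2. Grouping (5) by residue classes gives

$$\mathbf r_t\cdot h_t=\mathbf 0\qquad\text{for all }t\ge t_0.\tag{6}$$

Let $t=t_0$ if $\mathbf a_{t_0}$ is settled, and $t=t_0+1$ otherwise. We claim that $t$ is of kind 3 and $\mathbf a_t$ is settled. Only the second case needs an argument. By Step 2, $\mathbf p_t$ is then the unique unsettled coordinate of $\mathbf a_{t_0}$. It is viable and not mortal, so $t$ is of kind 3. Moreover $\mathbf a_t\le\mathbf a_{t_0}\cdot f_t$, and the latter vector is safe. Hence $\mathbf a_t$ is settled.

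By Step 2 we can write $\mathbf r_{t-1}=\mathbf v+\lambda c_{t-1}\mathbf p_t$ with $\mathbf v$ settled and $\lambda\in\mathbb N$. Here $\lambda>0$ exactly if $t-1$ is active and $\mathbf a_{t-1}$ is not settled, in which case $t-1$ is of kind 3. Let $c=\lambda c_{t-1}+c_t$. Since $t-1>t_0-n$, both summands are non-positive, and the one belonging to $t_0$ is negative. Hence $c<0$.

Now (R1) gives $\mathbf r_t=\mathbf v\cdot f_t+c\,\mathbf a_t$. Applying $h_t$ and using (4) and (6) gives $\mathbf 0=\mathbf v\cdot f_t+c\,\mathbf a_t\cdot h_t$. Subtracting, we obtain $\mathbf r_t=-c\,\mathbf d_t$. By Lemma 20 this contradicts (R2).

**Step 4: no time of kind 2 is active.** For $t$ of kind 2, the vector $\mathbf a_t\cdot f_{t+1}$ is both safe and mortal, hence zero. So (5) reduces to $\mathbf r_t=c_t\mathbf a_t$. Since $\mathbf p_{t+1}\cdot f_{t+1}\ne\mathbf 0$, the supports of $\mathbf a_t$ and $\mathbf p_{t+1}$ are disjoint. By (R2), $c_t\ge0$ on the entire residue class of $t$. ∎

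*Proof of Theorem 17.* The $\Gamma$-VASS has $n$ ordinary counters, indexed modulo $n$, and stores $t$ modulo $n$ in its state. It works in stages $t=0,1,\dots$ and executes $f_{t+1}$, as a sequence of operations from $\Gamma$, between stages $t$ and $t+1$. In stage $t$:

- *removing a token* subtracts $\mathbf a_t$ from the special counters and decrements ordinary counter $t$;
- *inserting a token* adds $\mathbf p_{t+1}$ to the special counters and increments ordinary counter $t+1$.

Stage $0$ only inserts one token, and the last stage only removes one.

Consider a run which starts and ends with all counters zero. Let stage $t$ remove $m_t$ tokens and insert $m'_t$ tokens. Define $c_t=m'_{t-1}-m_t$, and let $\mathbf r_t$ be the special counters at the end of stage $t$ minus $m'_t\mathbf p_{t+1}$. Outside the run let all these values be zero. Then (R1) and (R2) hold. So does (R3), because $y_t$ is the value of ordinary counter $t$ after stage $t$. By Lemma 21, every stage removes exactly as many tokens as the previous one inserted. Conversely, every sequence of stages with this property can be executed, and ends with all counters zero.

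It remains to use Minsky's encoding [21] of counter values $(i,j)$ by $2^i3^j$ tokens, with one stage for each instruction. Let $\pi\in\{2,3\}$ be the prime of the counter concerned. An increment repeatedly removes one token and inserts $\pi$ tokens. A decrement repeatedly removes $\pi$ tokens and inserts one. A zero test repeatedly removes and inserts $\pi$ tokens, and once removes and inserts $\rho$ tokens for some $0<\rho<\pi$. The runs from zero to zero then correspond exactly to the halting runs of the machine. ∎

## 7 Proof of the Dichotomy

*Proof of Theorem 7.* **The tame case.** Property 2 is Theorem 11. Since PVASS reachability is decidable in Ackermannian time [12], we obtain property 3 and the upper bound. The lower bound holds already for VASS [6, 16].

The reachability relation between two states of a $\Gamma$-VASS arises from that of a PVASS by fixing some coordinates and deleting them. By Theorem 3(1), its intersections with semilinear relations are almost semilinear. Taking the union over all pairs of states, Theorem 3(2) gives property 4.

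For property 5, let $\mathbf S\subseteq{\to^*}$ be semilinear. Flattable relations are closed under finite unions, so we may fix the source and target states. Then $\mathbf S$ corresponds to a semilinear subrelation of the reachability relation of the simulating PVASS. By Theorem 3(1), this subrelation is captured by some $w_1^*\cdots w_r^*$. Replacing each $w_i$ by its label shows that $\mathbf S$ is flattable.

**The other case.** If $\Gamma$ is not tame, then it is Turing-powerful by Theorems 14 and 17. Given a recursively enumerable language over $\{a,b\}$, take the $\Gamma$-VASS constructed for it, and add a last counter which counts the letters $b$.

First take $\{b^n\mid n\in X\}$ for a recursively enumerable, undecidable set $X$. Then $p(\mathbf 0,0)\to^*q(\mathbf 0,n)$ if and only if $n\in X$. Hence properties 3 and 2 fail.

If property 4 held, we could enumerate the complement of $X$ by searching for separating semilinear invariants. For linear operations, checking a candidate is a Presburger query. In Case 2 of Theorem 14, it suffices to check the non-linear edge for special counters of the form $l\mathbf o$, since no other values reach it. This amounts to deciding $\forall l\colon\varphi(l,(l\mathbf o)\cdot f)$ for a Presburger formula $\varphi$. After quantifier elimination, this condition on $l$ is a Boolean combination of univariate polynomial inequalities and congruences, so it is effectively ultimately periodic. Candidates can therefore be checked in all cases, and property 4 fails.

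Next take $\{(a^nb)^n\mid n\in\mathbb N\}$. The pairs $(p(\mathbf 0,0),q(\mathbf 0,n))$ form a semilinear subrelation of $\to^*$, and every run for the $n$-th pair is labelled $(a^nb)^n$. If this relation were flattable, all these words would lie in some $v_1^*\cdots v_r^*$. For $n>2\sum_i|v_i|$, each of the $n$ blocks $a^n$ would have to meet a factor $v_i^{n_i}$ with $v_i\in a^+$. Such a factor meets only one block, so $n\le r$. This is false for large $n$, and property 5 fails.

**Deciding tameness.** Linearity is syntactic, and finiteness of $M$ is decidable by Lemma 16. If $M$ is finite, we compute it. Whether the displayed occurrence of $f$ in a word $ufv$ is a safe cut depends only on $f$ and on the values of $u$ and $v$ in $M$, and can be checked on the generators of $\operatorname{im}f$. Hence the words with a safe cut form an effectively regular language, which we compare with $\Gamma^+$. ∎

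## 8 Conclusion

We have classified all finite sets of zero tests and polynomial updates with coefficients in $\mathbb N$, in the presence of arbitrarily many ordinary counters. Within this family, Priority VASS account for every decidable case. Decidability, semilinear invariants and flattability of semilinear subrelations all have the same boundary.

Negative coefficients are not covered by our proofs. They can express comparisons, by writing $z-y$ into an auxiliary counter. A first case which we leave open is reachability for VASS with the two tests "$x=0$ and $y\le z$" and "$x=0$ and $y\ge z$". We also leave open the complexity of deciding tameness, and the classification for a fixed number of ordinary counters, where semilinearity phenomena in low dimension [9, 13] become relevant. Finally, it would be interesting to combine our restrictions on operations with restrictions on the structure of the net, such as acyclicity [7].
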